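# Breakdown of equipartitioning in Ising ferromagnets on finitely connected random graphs with hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical replica theory replaces the true distribution of microstates by the maximum entropy distribution given a set of observables. We prove that adding local observables need not make this replacement exact. Fix any positive finite temperature, independent initial spins with magnetization in (0,1), and a compact interval of positive times. We construct random graphs with two large but size-independent degrees on which the zero-field ferromagnet is, at each time in the interval, at extensive relative entropy from every Boltzmann measure of bounded range. The bound does not depend on the range. Matching all local marginals removes only an arbitrarily small fraction of the error made by treating the spins as independent. At short times the same hierarchy converges exponentially fast. Our main tool is a lower bound on the maximum entropy, valid for all bounded degrees and finitely many bond values, which assumes neither replica symmetry nor convergence of belief propagation.

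---

The statics of Ising spins on finitely connected random graphs can be expressed through cavity fields, but their Glauber dynamics has no comparably simple exact description. Dynamical replica theory (DRT) [1,2] supplies an approximate one. It follows a few macroscopic observables and closes their equations by assuming *equipartitioning*: microstates with the same values of the observables are equally likely. Semerjian and Weigt [3] developed such closures for regular graphs. Hatchett, Pérez Castillo, Coolen and Skantzos [4] extended them to random bonds and heterogeneous degrees, and found their worst agreement with simulations for a ferromagnet with fluctuating degrees. They attributed this to atypical microstates, and expected larger sets of observables to improve the theory systematically. They also suggested that the method might fail between two states in which it works. Richer closures have since been built [5,6]. We address the question underneath this programme: does equipartitioning become exact once all local observables are included?

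We show that the answer can be no, already for a ferromagnet. Time-evolved measures are known to lose the Gibbs property on lattices [7] and trees [8], and other non-equilibrium states have slowly decaying conditional correlations [9]. Neither effect implies an error in the entropy per spin. In a box of $\mathbb Z^d$, for example, cutting the bonds between large blocks changes only a small fraction of the spins at time $t$, so block marginals determine that entropy to any accuracy. Our mechanism is closer to the Ornstein–Weiss example [10], in which a local function of independent bits on a tree appears to have more entropy than the bits themselves. It is also related to the hard phases of coding [11] and denoising [12]. In those settings the hidden structure is designed, or inherited from a complex initial measure. Here the relaxation creates it from independent spins.

We place spins $s_i=\pm1$, $i=1,\dots,N$, on a graph $G$ drawn uniformly from the simple graphs with prescribed degrees $1\le k_i\le K$. The empirical degree distribution converges to $P(k)$, with mean $c$. The bonds $J_{ij}$ are i.i.d. with a finitely supported law $Q$, and the local fields are $h_i=\sum_{j\in\partial i}J_{ij}s_j+\theta$. The initial spins $x_i$ are i.i.d. with mean $m_0\in(-1,1)$.

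Each node has a rate-one Poisson clock. When it rings, a uniform $U\in[0,1]$ is drawn, and $s_i$ is set to $-1$ if $U<\psi(h_i)$ and to $+1$ otherwise, where
$$\psi(h)=(1+e^{2\beta h})^{-1},\qquad 0<\beta<\infty .$$
This is the Glauber dynamics of [4]. We write $\omega_i$ for $x_i$ together with the rings and uniform variables of node $i$, and $p_t$ for the law of $\mathbf s(t)$ given the graph and bonds. "With high probability" (w.h.p.) refers to the graph and bonds, as $N\to\infty$ with everything else fixed.

The probability that a chain of successive rings connects a given node to distance $R$ by time $t$ is at most $(Kt)^R/R!$. Hence the dynamics is also defined on the local limit $T$ of $G$, and site averages of local functions converge in probability to their expectations on $T$. This is the Galton–Watson tree, with bonds, whose root $o$ has degree law $P(k)$ and whose other nodes have degree law $kP(k)/c$. We also root $T$ at a directed edge, which then joins two independent half-trees. That law is invariant under reversing the edge, and the expected sum over the edges at $o$ equals $c$ times the edge-rooted expectation.

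A *local observable* $\boldsymbol\Omega(\mathbf s)$ is the site average of a fixed vector-valued function of the ball of radius $r$ around a site, including its bonds and spins. Magnetization, energy and the joint spin-field distribution are examples. If $\boldsymbol\Omega_t$ is its limiting value at time $t$, its *subshell* of width $\zeta>0$ is $\{\mathbf s:|\boldsymbol\Omega(\mathbf s)-\boldsymbol\Omega_t|\le\zeta\}$.

We also allow the theory much more information. Let $p_t^{(r)}$ be the maximum entropy distribution that has exactly the same marginal as $p_t$ on every individual $r$-ball. Writing $S$, $I$ and $D$ for entropy, mutual information and relative entropy, we define
$$\Delta_r(t)=\frac1N\big[S(p_t^{(r)})-S(p_t)\big]=\frac1N\min_\mu D(p_t\|\mu). \tag{1}$$
The minimum runs over all Boltzmann measures with arbitrary site-dependent multi-spin interactions, each contained in an $r$-ball. The second equality is the usual maximum entropy duality, which applies because $p_t>0$. Thus $\Delta_r$ bounds from below the error of the canonical DRT measure for any observables of range $r$, whatever its Lagrange parameters. It decreases with $r$, and $\Delta_0$ is the error of treating the spins as independent. Our main result is the following.

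**Theorem 1.** *Let $0<\beta<\infty$, $0<m_0<1$, $0<t_1<t_2<\infty$ and $0<\varepsilon<1$. There are a degree distribution supported on two values, and constants $\delta>0$, $t_0\in(0,t_1)$ and $t_3>t_2$, such that the ferromagnet $J_{ij}=1$, $\theta=0$ has the following properties w.h.p., for every fixed $r$ and $t$.*

*(a) If $t\le t_0$, then $\Delta_r(t)\le2e^{-r}$.*

*(b) If $t_1\le t\le t_2$, then*
$$\Delta_r(t)\ge\delta\qquad\text{and}\qquad\Delta_r(t)\ge(1-\varepsilon)\Delta_0(t).$$
*Moreover, for any fixed local observable and width, $p_t$ gives mass $1-o(1)$ to a subset of the subshell containing at most a fraction $e^{-\delta N}$ of its states.*

*(c) If $t\ge t_3$, then $\Delta_r(t)\le\varepsilon\delta$.*

The difficulty is to bound the maximum entropy from below, uniformly in $r$, when nothing is known about the phase of the maximizing measure. We do this for the whole class of models, in terms of the erasure entropy [13] on the tree,
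$$S_*(t)=S\big(s_o(t)\,\big|\,T,\ (s_j(t))_{j\ne o}\big).$$

**Theorem 2.** *For all $P$, $Q$, $\beta$, $\theta$, $m_0$ as in the definition of the model, and all fixed $t\ge0$, $r\ge0$ and $\zeta>0$, the following hold w.h.p.*

*(i) The subshell of width $\zeta$ of any fixed local observable has at least $e^{N(S_*(t)-\zeta)}$ states.*

*(ii) $S(p_t^{(r)})\ge N(S_*(t)-\zeta)$.*

The exponential size of subshells is known in ergodic theory as sofic entropy. The annealed count used below and its chain rule go back to Bowen [14]; see [15] for general degrees. Backhausz, Bordenave and Szegedy [16] obtained quenched lower bounds by concentration of measure, under a second-moment condition on all self-couplings of the process. Austin and Podder [17] gave an upper bound by conditional entropies on the tree, with equality under strong spatial mixing. Theorem 2 requires neither condition.

To prove it we resample the spins on the tree in many thin layers, and show that this costs almost nothing in the annealed count. The following lemma says that a thin layer carries very little information across an edge.

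**Lemma 3.** *Let $\mathbb P_0$ be a product measure on two standard Borel spaces, and let $\mathbb P=\Lambda\mathbb P_0$ be a probability measure with $\Lambda\in L^3(\mathbb P_0)$. For each $L$ let $(\mathcal F_w)_{w=0}^L$ and $(\mathcal F'_w)_{w=0}^L$ be filtrations on the two factors. Put $\mathcal Z_w=\mathcal F_w\otimes\mathcal F'_w$ and*
$$I_w=I_{\mathbb P}(\mathcal F_{w+1};\mathcal F'_{w+1}\mid\mathcal Z_w).$$
*For every $\eta>0$, the fraction of $w<L$ with $I_w>\eta/L$ tends to zero as $L\to\infty$.*

*Proof.* Fix $\epsilon>0$. Condition $\Lambda$ on a fine finite product partition and mix it with a small constant. By martingale convergence this gives a probability measure $\tilde{\mathbb P}=\lambda(\xi,\xi')\mathbb P_0$ with $D(\mathbb P\|\tilde{\mathbb P})\le\epsilon$. Here $\xi,\xi'$ are finite-valued variables on the two factors, and $\lambda$ is a matrix with positive entries. Constants $C$ may depend on $\lambda$ and $\Lambda$, but not on $L$.

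Let $D_w$ be the $\mathbb P$-averaged relative entropy between the conditional laws of $\mathbb P$ and $\tilde{\mathbb P}$ on $\mathcal Z_{w+1}$ given $\mathcal Z_w$. The chain rule gives $\sum_wD_w\le\epsilon$.

Let $a_w$ be the vector of $\mathbb P_0$-conditional probabilities of $\xi$ given $\mathcal F_w$. It is a martingale, so the numbers $\alpha_w=\mathbb E_0|a_{w+1}-a_w|^2$ sum to at most one. Define $a'_w,\alpha'_w$ likewise. The density of $\tilde{\mathbb P}$ on $\mathcal F_u\otimes\mathcal F'_v$ is $[u,v]=a_u^{\sf T}\lambda a'_v$, which is bounded above and away from zero.

Given $\mathcal Z_w$, let $\Pi$ be the product of the conditional marginals of $\tilde{\mathbb P}$ on $\mathcal F_{w+1}$ and $\mathcal F'_{w+1}$. Relative to $\Pi$, the conditional law of $\tilde{\mathbb P}$ has density
$$\rho=\frac{[w+1,w+1]\,[w,w]}{[w+1,w]\,[w,w+1]} .$$
Bilinearity gives $|\rho-1|\le C|a_{w+1}-a_w|\,|a'_{w+1}-a'_w|$. Thus $\chi=\int(\rho-1)^2d\Pi$ is bounded, and independence under $\mathbb P_0$ gives $\mathbb E_0\chi\le C\alpha_w\alpha'_w$.

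Mutual information is the least relative entropy from a product measure, so $I_w\le D_w+\mathbb E\log\rho$. Since $\tilde{\mathbb E}[\rho|\mathcal Z_w]=1+\chi$, the variational formula for relative entropy gives $\mathbb E\log\rho\le D_w+\mathbb E\chi$. By Hölder's inequality,
$$I_w\le2D_w+C(\alpha_w\alpha'_w)^{2/3}.$$
Outside a fraction $4\epsilon/\eta+2L^{-1/8}$ of the indices we have $D_w\le\eta/(4L)$ and $\alpha_w,\alpha'_w\le L^{-7/8}$. For large $L$ these imply $I_w\le\eta/L$. Finally let $\epsilon\to0$. ∎

*Proof of Theorem 2.* Let $\sigma=(\mathbf s^1(t),\dots,\mathbf s^n(t))$ consist of $n$ independent replicas of the dynamics on the same tree. We first prove:

(∗) For all $n,r,\zeta$, w.h.p. $G$ carries at least $e^{N(nS_*-\zeta)}$ $n$-tuples of configurations whose empirical distribution of $r$-balls is within $\zeta$, in total variation, of the tree law of $\sigma$.

Part (i) follows from the case $n=1$.

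*Step 1: resampling on the tree.* Give each node an independent uniform class in $\mathbb Z_L$, obtained by discretizing a uniform variable. Let $S_w$ be the entropy of $\sigma_o$ given $T$, the classes, and all $\sigma_j$ with $j\ne o$ in classes $1,\dots,w$. Then $n\log2\ge S_0\ge\dots\ge S_L=nS_*$.

On the edge-rooted tree, let $I_w$ be the mutual information between the spins of class $w+1$ in the two halves, given $T$, the classes, and the spins of classes $1,\dots,w$. Let $\mathbb P_0$ be the law when the root bond is switched off in the dynamics, its value being recorded with the first half. Under $\mathbb P_0$ the halves are independent. The true law of the rings and their outcomes has a density with respect to $\mathbb P_0$, namely a product of bounded ratios of update probabilities, one for each ring at an endpoint of the root edge. The number of these rings is Poisson, so the density is in $L^3$.

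Fix $\eta>0$. By Lemma 3 and the monotonicity of $S_w$, we can choose $L$ and $w$ with
$$(1-\eta)L\le w<L,\qquad I_w\le\eta/L,\qquad S_w-S_{w+1}\le\eta. \tag{2}$$

Start from $\sigma$, and for $l=1,\dots,L$ in turn replace all spins of class $l$ by a fresh joint sample. The sample is drawn from the conditional law of $\sigma$ on class $l$ given $T$, the classes and the spins of classes $l-w,\dots,l-1$ (mod $L$), evaluated at their current values. By induction, after step $l$ the configuration on classes $l-w,\dots,l$ has the law of $\sigma$. So the final configuration $\tau$ has, on an $r$-ball, a law within $C_r\eta$ of that of $\sigma$. The construction does not refer to the root, so it preserves reversal invariance.

We record it in layers. The value $y_i^{-1}$ consists of the class of $i$ and a finite-valued approximation of its $n$ copies of $\omega_i$. We put $y^0=\sigma$. For $1\le l\le L$, $y_i^l$ is $\tau_i$ if $i$ has class $l$, and is blank otherwise.

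*Step 2: the annealed count.* We work with a uniform pairing of numbered half-edges. It is simple with probability bounded away from zero, so w.h.p. statements transfer to $G$.

Take depths $R_{-1}\ge R_0\ge\dots\ge R_L=r$, to be chosen below. The *message* $M^l_{j\to i}$ is the depth-$R_l$ tree of non-backtracking walks from $j$ away from the edge to $i$, with its half-edge numbers, bonds and values of $y^l$. The *star* $\Sigma_i^l$ consists of $y_i^l$ and the bonds and incoming messages at $i$. It determines the outgoing messages. The *type* $\Xi^l$ of a directed edge consists of its bond and its two messages. Omitting the superscript means taking all layers.

Let $\mathcal N$ count the assignments of layer values to the graph whose empirical star distribution is within $\epsilon_N$ of the tree law, where $\epsilon_N\to0$ slowly enough. Then
$$\mathbb E\mathcal N\ge e^{NF-o(N)},\qquad F=S(\Sigma_o|k_o)-\tfrac c2S(\Xi)-\tfrac c2S(Q). \tag{3}$$

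To see this, assign formal stars to the nodes, with the correct degrees and asymptotic frequencies. There are $e^{NS(\Sigma_o|k_o)+o(N)}$ ways to do so. Each half-edge receives a formal type. By reversal invariance, all but $o(N)$ half-edges can be paired with half-edges of the reversed type. By Stirling's formula the random pairing does so with probability at least $e^{-cNS(\Xi)/2-o(N)}$. The bonds of these edges take their formal values with probability $e^{-cNS(Q)/2+o(N)}$. On this event, induction on depth shows that all but $o(N)$ formal stars are the true stars of the assigned values. These values are therefore counted by $\mathcal N$, and they arise from at most $e^{o(N)}$ formal assignments. This proves (3).

*Step 3: bounding $F$.* The chain rule gives $F=\sum_lF_l$, where for $l\ge0$
$$F_l=S(\Sigma_o^l|\Sigma_o^{<l})-\tfrac c2S(\Xi^l|\Xi^{<l}).$$
The first layer is i.i.d., so its incoming messages are independent. Their entropies cancel, as do those of the bonds, leaving $F_{-1}=S(y_o^{-1})=:S_{\rm in}$.

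For $l\ge1$ let $\mathcal Z$ be the data on which step $l$ conditions. Within any ball, it can be read from the earlier layers. Also $S(y_o^l|\mathcal Z)=S_w/L$. By martingale convergence we can choose $R_{L-1},\dots,R_0$ successively so large that, for all $l\geq 1$,
$$S(\Xi^l|\Xi^{<l})\le S(\Xi^l|\mathcal Z)+\eta/L,\qquad S(y_o^l|\Sigma_o^{<l})\le(S_w+\eta)/L. \tag{4}$$
Since $\sigma$ is a function of $T$ and the $\omega_i$, we can then choose $R_{-1}$ and the finite approximation so that
$$S(\Xi^0|\Xi^{-1})\le\eta,\qquad S(y_o^0|\Sigma_o^{-1})\le\eta. \tag{5}$$

Given $\mathcal Z$, layer $l\geq 1$ is independent of the earlier layers. Reveal its incoming messages at $o$ one at a time, and then $y_o^l$. Each message depends on one side of an edge, and the previously revealed ones on the other side. Hence
$$S(\Sigma_o^l|\Sigma_o^{<l})\ge S(\Sigma_o^l|\mathcal Z)\ge c\,[S(M^l|\mathcal Z)-I_w]+S_{w+1}/L .$$
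Subadditivity and reversal invariance give $S(\Xi^l|\mathcal Z)\le2S(M^l|\mathcal Z)$. With (2) and (4) we obtain $F_l\ge(S_{w+1}-3c\eta/2)/L$. By (5), $F_0\ge-c\eta/2$. Thus
$$F\ge S_{\rm in}+S_{w+1}-2c\eta. \tag{6}$$

*Step 4: from annealed to quenched.* On any fixed graph, the earlier layers determine $\Sigma_i^{<l}$. Counting sequences of a given conditional type leaves at most $\exp[NS(y_o^l|\Sigma_o^{<l})+o(N)]$ choices for layer $l$. By (4) and (5), there are at most $e^{N(S_{\rm in}+\eta)+o(N)}$ choices for $(y^{-1},y^0)$, and
$$\mathcal N\le e^{N(S_{\rm in}+S_w+2\eta)+o(N)}$$
on every graph. Comparing with (2), (3) and (6), the event $\{\mathcal N\ge\frac12\mathbb E\mathcal N\}$ has probability at least $e^{-(2c+3)\eta N-o(N)}$.

Consider the least number of edges, with their bonds, that must be changed to reach this event. Switching two edges or changing a bond alters it by at most two. By the Azuma–Hoeffding inequality for pairings [18], it deviates from its mean by $z$ or more with probability at most $2e^{-z^2/(CN)}$, where $C$ depends only on $K$. It follows that w.h.p. $G$ is within $C'\sqrt\eta N$ edges of a graph $G'$ in the event.

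An assignment is determined by $(y^{-1},y^0,\tau)$. So $G'$ carries at least $e^{N(S_{w+1}-(2c+1)\eta)-o(N)}$ distinct $\tau$, and $S_{w+1}\ge nS_*$. Transferring them to $G$, where almost all $r$-balls are trees, changes their statistics at radius $r$ by at most $C_r\sqrt\eta+o(1)$. This constant does not depend on $L$ or the larger depths. Taking $\eta$ small proves (∗).

*Step 5: individual marginals.* Let $\mu_i$ be the marginal on the $r$-ball at $i$ of the dynamics run on the $R$-ball alone. For large $R$ it is uniformly close to the marginal of $p_t$. The distance between $\mu_i$ and the empirical law of the $n$ replicas on the $r$-ball is a bounded function of the $R$-ball and its spins. Its tree expectation is small when $R$ and $n$ are large.

Apply (∗) at radius $R$, and let $\nu$ be the law of a uniformly chosen replica of a uniformly chosen tuple. Subadditivity and concavity of entropy, and convexity of the distance, show that for any $\epsilon>0$ we can arrange, w.h.p.,
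$$S(\nu)\ge N(S_*-\epsilon),\qquad\sum_i\|\nu-p_t\|_{r\text{-ball at }i}\le\epsilon N. \tag{7}$$

It remains to pass to exact marginals. Below, $C$ depends only on $K,r,t,m_0$. Write $p_t^{(r)}=e^\Phi/Z$ with $\Phi=\sum_\Gamma a_\Gamma\prod_{i\in\Gamma}s_i$, summed over nonempty subsets of $r$-balls. Let $\Phi_i$ collect the terms containing $i$.

Partition the nodes into $C$ sets, each with mutual distances above $2r$. Under $p_t^{(r)}$ the spins of such a set $V$ are independent given all others, so
$$p_t^{(r)}(\mathbf s)\le\prod_{i\in V}(1+e^{-2\Phi_i})^{-1}.$$
Every pattern on a $2r$-ball has $p_t$-probability at least $1/C$, because it may be present initially and no clock in the ball need ring. As $\Phi_i$ is odd in $s_i$,
$$N\log2\ge S(p_t^{(r)})=-\mathbb E_{p_t}\log p_t^{(r)}\ge C^{-1}\sum_{i\in V}\max|\Phi_i| .$$
Since $|a_\Gamma|\le\max|\Phi_i|$ for $i\in\Gamma$, we get $\sum|a_\Gamma|\le CN$.

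We have $\sum_{j\ge1}2^j\#\{\Gamma:|a_\Gamma|>2^j\}\le2\sum|a_\Gamma|$. So for any $j_0$ there is $1\le j\le j_0$ such that the union $W$ of the sets with $|a_\Gamma|>2^j$ satisfies $2^j|W|\le CN/j_0$. Obtain $\nu'$ from $\nu$ by overwriting the spins in $W$ with a pattern that maximizes the sum of these large terms. This loses at most $|W|\log2$ in entropy. The large terms have at least their $p_t$-expectation under $\nu'$. By (7), the expectation of the others falls short by at most $C2^j(|W|+\epsilon N)$. The Gibbs variational principle gives
$$S(p_t^{(r)})\ge S(\nu')+\mathbb E_{\nu'}\Phi-\mathbb E_{p_t}\Phi\ge S(\nu)-CN(j_0^{-1}+2^{j_0}\epsilon).$$
Taking $j_0$ large and then $\epsilon$ small proves (ii). ∎

We now apply this bound to the ferromagnet. The graph will have many *ordinary* nodes, attached almost exclusively to a few *hubs*. A hub turns positive at its first update, which erases its initial spin. Before that, ordinary nodes make noisy records of rare fluctuations among the initial spins of their hubs. These records are so numerous that they are redundant, which lowers $S(p_t)$. We will show that the redundancy is almost invisible on the tree.

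*Proof of Theorem 1.* With $x$ an initial spin, define
$$\gamma=\min\{2\beta,\tfrac12\operatorname{artanh}m_0\},\qquad A=\mathbb Ee^{-2\gamma x}<1,\qquad v=\operatorname{Var}e^{-\gamma x}>0 .$$
Ordinary nodes have even degree $k$. Hubs have degree $K$ and make up a fraction
$$\varphi=k^{-4}A^k$$
of the nodes. We take first $k$ and then $K$ large. Positive constants $C,c_1,c_2,c_3$ depend only on $\beta,m_0,t_1,t_2$. Terms $o_K(1)$ vanish as $K\to\infty$ at fixed $k$, uniformly for $t\in[t_1,t_2]$. Until Step 5 we assume $t$ is in this interval.

In $T$, a child is ordinary with probability $q\le k/(\varphi K)$. A hub therefore has on average at most $k/\varphi$ ordinary children.

*Step 1: the hubs.* Declare each hub *hidden*, independently with probability $\kappa=m_0/4$. In a comparison process $\underline s$, ordinary nodes and hidden hubs are held at $-1$. Every other hub uses its own $\omega_i$ and the field
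$$\underline h_i=-1+\sum_{j\text{ child of }i}\underline s_j .$$
If the root is a hub, treat one neighbour as its parent. Since $\psi$ is decreasing, $\underline s\le s$, and $\underline h_i\le h_i$ for every hub.

Let $f(u)$ be the probability that a child has $\underline s(u)=-1$. Different children are independent. Whenever $f(u)\le\frac12-\frac{m_0}8$, Hoeffding's inequality gives, for large $K$,
$$\mathbb E\psi(\underline h_i(u))\le e^{-c_1K}. \tag{8}$$
If (8) holds before time $u$, then
$$f(u)\le q+\kappa+\tfrac{1-m_0}2+e^{-c_1K}<\tfrac12-\tfrac{m_0}8 .$$
As $f$ is continuous, (8) holds at all times.

Call a hub, hidden or not, *safe* if $U\ge\psi(\underline h_i)$ at each of its rings before $t$. By (8) this fails with probability at most $te^{-c_1K}$. In the true dynamics a safe hub follows its *ideal path* $\hat s_i(u)$ up to time $t$. This path equals $x_i$ before the first ring and $+1$ afterwards.

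*Step 2: the records.* Let $a$ be an ordinary node all of whose neighbours are hubs. Let $Y_a$ be the spin it would have at time $t$ if they followed their ideal paths. Thus $s_a(t)=Y_a$ if they are all safe. An ordinary root has only safe hubs as neighbours with probability $1-o_K(1)$.

Given the variables of the hubs, $Y_a=-1$ with probability $b+\Psi_a\in[b,1-b]$, where
$$b=\tfrac12e^{-t}(1-m_0),\qquad\Psi_a=\int_0^te^{-(t-u)}\psi\Big(\sum_{i\in\partial a}\hat s_i(u)\Big)du .$$
Put $X=\sum_{i\in\partial a}x_i$. We have $\hat s_i\ge x_i$ and $\psi(h)\le e^{-\gamma h}$. Moreover, no neighbour has rung by time $u$ with probability $e^{-ku}$. These facts give
$$\Psi_a\le\prod_{i\in\partial a}e^{-\gamma x_i},\qquad\mathbb E[\Psi_a|x_{\partial a}]\ge\frac{c_2}k\psi(X). \tag{9}$$

Tilting each $x_i$ by $e^{-2\gamma x_i}$ gives $\mathbb E\psi(X)^2=A^k\,\tilde{\mathbb E}[\psi(X)^2e^{2\gamma X}]$. The tilted spins have mean $\tanh(\operatorname{artanh}m_0-2\gamma)\ge0$. If $\gamma=2\beta$, the integrand is at least $1/4$ on $\{X\ge0\}$, which has tilted probability at least $1/2$. Otherwise the tilted mean is zero, and $\{X=0\}$ has tilted probability at least $1/(k+1)$. In both cases $\mathbb E\psi(X)^2\ge A^k/(4k+4)$.

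By (9), $(\mathbb E\Psi_a)^2\le(A-v)^k$. Pinsker's inequality now gives, for large $k$,
$$I_Y:=I(Y_a;x_{\partial a})\ge2\operatorname{Var}\mathbb E[\Psi_a|x_{\partial a}]\ge c_3k^{-3}A^k=c_3k\varphi. \tag{10}$$

*Step 3: the true entropy.* Write $\bar S=(1-\varphi)S(Y_a)$. Define a trial distribution for the initial spins of the hubs and the final spins of all nodes as follows. Both spins of each hub are independent and uniform. Given these, ordinary nodes are independent. Those with only hub neighbours follow the law of $Y_a$ given $x_{\partial a}$, and the others are uniform.

Minus the logarithm of the trial probability is a sum of bounded local terms. Under the true dynamics, this sum divided by $N$ converges in probability, and in mean, to
$$S_{\rm tr}=\bar S-(1-\varphi)I_Y+2\varphi\log2+o_K(1). \tag{11}$$
Hence w.h.p. $S(p_t)\le N(S_{\rm tr}+o(1))$. Since at most $e^z$ outcomes have trial probability at least $e^{-z}$, it also follows that $p_t$ gives mass $1-o(1)$ to at most $e^{N(S_{\rm tr}+o(1))}$ states. Finally, concavity of the single-spin entropy gives, w.h.p.,
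$$S(p_t^{(0)})/N\le\bar S+\varphi\log2+o_K(1). \tag{12}$$

*Step 4: the erasure entropy.* Put $\pi=\kappa(1-e^{-t_1})/2$ and $B=A-\pi v/2<A$. We claim that
$$S_*\ge\bar S-CB^k-o_K(1). \tag{13}$$

Let the root be ordinary. We may reveal additional information, since this only lowers its conditional entropy. Let $\mathcal W$ consist of the tree, the hidden marks, the rings and uniform variables of all hubs, and the initial spins of the hubs that are not hidden. Given $\mathcal W$, the remaining $x_i$ and the $\omega_a$ of ordinary nodes are independent, with their original laws. Whether a hub $i$ is safe is determined by $\mathcal W_i$, the part of $\mathcal W$ in the branch formed by $i$ and its descendants.

Call a hub *masked* if it is hidden and safe, it rings before $t$, its hub children are safe, and all children of its ordinary children are safe hubs. This too is determined by $\mathcal W_i$. Its probability is at least
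$$\kappa(1-e^{-t})-Kte^{-c_1K}-(k^2/\varphi)(q+te^{-c_1K})\ge\pi$$
for large $K$.

Define observations in the branch of a hub $i$ recursively, starting from $O_i^0=\mathcal W_i$:

- If $i$ is not masked, $O_i^{d+1}=(\mathcal W_i,x_i)$.
- If $i$ is masked, $O_i^{d+1}$ consists of $\mathcal W_i$ and one packet for each ordinary child $a$. The packet contains $Y_a$ and the observations $O_j^d$ of the children $j$ of $a$.

These increase with $d$ to a limit $O_i$. Let $O=(O_i)_{i\in\partial o}$.

Suppose all neighbours of $o$ are safe hubs. Grow a cluster from $o$ by adding masked children of ordinary members and ordinary children of hub members. It is determined by $\mathcal W$. At time $t$ its hubs have spin $+1$, and its ordinary nodes have spins $Y_a$. Every node on its outer boundary is a safe hub. Hence the spins outside the cluster are functions of $\mathcal W$ and the variables outside it.

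Apart from $\mathcal W$, the only outside variables that enter the $Y_a$ of the cluster are the initial spins of unmasked children of ordinary members. These belong to $O$. Therefore, given $O$, the spins $(s_j(t))_{j\ne o}$ are independent of $Y_o$. We conclude that
$$S_*\ge(1-\varphi)S(Y_o|O)-o_K(1), \tag{14}$$
where the right side is computed for a root with $k$ independent hub branches.

Put $g_i^d=\mathbb E[e^{-\gamma x_i}|O_i^d]$ and $B_d=\mathbb E(g_i^d)^2$. Then $B_0=A-\kappa v\le B$. Decomposing the variance of $e^{-\gamma x_i}$ gives
$$B_{d+1}\le A-\pi v+\mathbb E\big[\mathbf 1_{\{i\text{ masked}\}}\operatorname{Var}(g_i^{d+1}|\mathcal W)\big]. \tag{15}$$

Fix $\mathcal W$ with $i$ masked. By Pinsker's inequality, the last variance is at most $C\,I(x_i;O_i^{d+1})$. The packets are independent given $x_i$, so this information is at most the sum of the informations in the separate packets. In the packet of $a$, the $O_j^d$ are independent of $x_i$, so its information is $I(x_i;Y_a|(O_j^d)_j)$.

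We bound this by comparison with a fixed Bernoulli law, using
$$D\big(\mathrm{Ber}(b+z)\,\|\,\mathrm{Ber}(b)\big)\le\frac{z^2}{b(1-b)} . \tag{16}$$
By (9) and the independence of the branches,
$$\mathbb E[\Psi_a\,|\,\mathcal W,x_i,(O_j^d)_j]\le e^\gamma\prod_jg_j^d .$$
The information in the packet is thus at most $C\,\mathbb E[\prod_j(g_j^d)^2|\mathcal W]$.

Insert this into (15). Drop the masking indicator, retaining only the condition that the $k-1$ children of $a$ are hubs. Their branches are independent, so
$$B_{d+1}\le A-\pi v+Ck^5A^{-k}B_d^{k-1}.$$
Since $B<A$, we have $Ck^5A^{-k}B^{k-1}\le\pi v/2$ for large $k$. By induction $B_d\le B$ for every $d$. Applying (9) and (16) at the root and letting $d\to\infty$ gives $I(Y_o;O)\le CB^k$. With (14), this proves (13).

*Step 5: part (b).* Choose $k$ so large that the term $CB^k$ in (13) is at most $\varphi/2$, and $(1-\varphi)c_3k-3\ge2/\varepsilon$. Then choose $K$ so large that the $o_K(1)$ terms in (11)–(13) are at most $\varphi/4$. By Theorem 2(ii), w.h.p.
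$$\bar S-\varphi\le\frac{S(p_t^{(r)})}N\le\frac{S(p_t^{(0)})}N\le\bar S+\varphi,\qquad\frac{S(p_t)}N\le\bar S-(1-\varphi)I_Y+2\varphi .$$
Together with (10), these give $\Delta_r\ge2\varphi/\varepsilon$ and $\Delta_0-\Delta_r\le2\varphi$. Both inequalities in (b) follow, with $\delta=\varphi$.

By Theorem 2(i), any fixed subshell has at least $e^{N(\bar S-\varphi)}$ states. It has $p_t$-mass $1-o(1)$. Intersecting it with the set found in Step 3 proves the rest of (b).

*Step 6: part (c).* Use the comparison process with no hidden hubs, for which (8) still holds. A hub then has $\underline s_i(u)=-1$ with probability at most $e^{-u}+e^{-c_1K}$.

Let $\tilde s_i=1$ on hubs. On ordinary nodes let $\tilde s_a$ be the spin produced at time $t$ by $\omega_a$ in the constant field $k$. These spins are independent. Conditioning on the last ring of an ordinary node shows that, on the tree,
$$\mathbb P(s_o(t)\ne\tilde s_o)\le\epsilon:=k\big[(1+t)e^{-t}+q+e^{-c_1K}\big].$$
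Suppose $\epsilon<1/2$, and let $S_{\rm bin}$ be the binary entropy function. By Fano's inequality and concavity, both $S(p_t)$ and $S(p_t^{(0)})$ are w.h.p. within $NS_{\rm bin}(\epsilon)+o(N)$ of $S(\tilde{\mathbf s})$. So $\Delta_r\le\Delta_0\le2S_{\rm bin}(\epsilon)+o(1)$. Since $\delta$ does not depend on $K$, increasing $K$ and taking $t_3$ large proves (c).

*Step 7: part (a).* We use a short-time expansion, as Le Ny and Redig did on lattices [19]. Condition on the set of nodes that have rung. Its connected components $\Gamma$ evolve independently given the remaining spins, which keep their initial values. Thus
$$p_t(\mathbf s)=e^{-tN}p_0(\mathbf s)\sum_{\{\Gamma\}}\prod_\Gamma z_\Gamma(\mathbf s),\qquad0\le z_\Gamma\le\Big[\frac{2(e^t-1)}{1-m_0}\Big]^{|\Gamma|}.$$
The sum is over families of connected sets that do not touch, meaning that they neither intersect nor are adjacent. The weight $z_\Gamma$ depends only on the spins in $\Gamma$ and next to it.

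At most $(eK)^j$ connected sets of size $j$ contain a given node. So for $t\le t_0$, with $t_0$ small,
$$\sum_{\Gamma'\text{ touching }\Gamma}z_{\Gamma'}e^{2|\Gamma'|}\le|\Gamma|\quad\text{for all }\Gamma .$$
Under this condition, the Kotecký–Preiss theorem [20] writes the logarithm of the sum as $\sum_{\mathcal C}\phi_{\mathcal C}$, over connected families $\mathcal C$ of touching sets. Each $\phi_{\mathcal C}$ depends only on the weights in $\mathcal C$, and $\sum_{\mathcal C\text{ touching }i}|\phi_{\mathcal C}|e^{\|\mathcal C\|}\le1$, where $\|\mathcal C\|$ is the total size.

Terms with $\|\mathcal C\|\le r$ depend on one $r$-ball, so they have equal expectations under $p_t$ and $p_t^{(r)}$. So does $\log p_0$. The remaining terms sum to at most $Ne^{-r}$ in absolute value. Hence
$$S(p_t^{(r)})\le-\mathbb E_{p_t^{(r)}}\log p_t\le S(p_t)+2Ne^{-r},$$
which proves (a). ∎

To summarize, degree heterogeneity alone can drive a ferromagnet through microstates that are atypical for every finite set of local observables. Equipartitioning is asymptotically exact at short times and is lost at a finite positive time. This happens even though the initial state is a product measure and the equilibrium model is replica symmetric [21]. It confirms, in a strong form, the link between heterogeneity and atypical microstates proposed in [4].

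The result has definite limits. Our degrees are very large and $\delta$ is small, and the corresponding question for regular and Poisson graphs remains open. At late times we prove recovery only up to the error $\varepsilon\delta$. The obstruction is a failure of the maximum entropy ansatz itself, and we make no claim that replica symmetry is broken along the way. Finally, Theorem 1 concerns the microscopic measure and its entropy. It does not exclude convergence of the predicted flow of a fixed observable as the hierarchy grows, but it shows that such convergence cannot in general be explained by equipartitioning.

**References**

[1] A.C.C. Coolen and D. Sherrington, J. Phys. A **27**, 7687 (1994).

[2] S.N. Laughton, A.C.C. Coolen and D. Sherrington, J. Phys. A **29**, 763 (1996).

[3] G. Semerjian and M. Weigt, J. Phys. A **37**, 5525 (2004).

[4] J.P.L. Hatchett, I. Pérez Castillo, A.C.C. Coolen and N.S. Skantzos, Phys. Rev. Lett. **95**, 117204 (2005); cond-mat/0504313.

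[5] A. Mozeika and A.C.C. Coolen, J. Phys. A **41**, 115003 (2008).

[6] D. Machado, R. Mulet and F. Ricci-Tersenghi, arXiv:2307.00882.

[7] A.C.D. van Enter, R. Fernández, F. den Hollander and F. Redig, Commun. Math. Phys. **226**, 101 (2002).

[8] A.C.D. van Enter, V. Ermolaev, G. Iacobelli and C. Külske, Ann. Inst. H. Poincaré Probab. Stat. **48**, 774 (2012); S. Bergmann, C. Külske and N. Schubert, arXiv:2608.14802.

[9] S. Sahu, Y. Zou and T.H. Hsieh, arXiv:2612.02585.

[10] D. Ornstein and B. Weiss, J. Analyse Math. **48**, 1 (1987).

[11] C. Méasson, A. Montanari and R. Urbanke, IEEE Trans. Inf. Theory **54**, 5277 (2008).

[12] D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová, Proc. Natl. Acad. Sci. USA **121**, e2311810121 (2024).

[13] S. Verdú and T. Weissman, IEEE Trans. Inf. Theory **54**, 5030 (2008).

[14] L. Bowen, Groups Geom. Dyn. **4**, 419 (2010); Ergodic Theory Dynam. Systems **30**, 1629 (2010).

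[15] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).

[16] Á. Backhausz, C. Bordenave and B. Szegedy, arXiv:2102.02653.

[17] T. Austin and M. Podder, arXiv:1705.03589.

[18] N.C. Wormald, in *Surveys in Combinatorics, 1999* (Cambridge University Press), Theorem 2.19 and its proof.

[19] A. Le Ny and F. Redig, J. Stat. Phys. **109**, 1073 (2002).

[20] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[21] A. Dembo and A. Montanari, Ann. Appl. Probab. **20**, 565 (2010).
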